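\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\intr}{\operatorname{int}}

\begin{document}
\title{When does safety imply stabilizability? Minimum phase conditions for linear systems with multiple constraints and input bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter can satisfy its constraints while the state diverges. We ask when the constraints themselves force this, whatever filter is used. We consider a stabilizable continuous-time linear system with finitely many half-space and compact convex constraints on the state and input, all strictly satisfied at the origin. No relative degree or right invertibility is assumed. We first prove that slow divergence is never forced: a state is either a limit of safely stabilizable states, or all of its safe trajectories have an exponential growth rate above a positive constant of the system. We then give a minimum phase condition, stated through linear programs and invariant zeros, for the safely stabilizable states to fill the interior of the viability kernel. The condition is always necessary. It is sufficient under a simple-zero assumption, which holds for generic data and is not needed for bounded inputs, right invertible constraints, or compact constraints. In that case every compact subset of the interior of the viability kernel is covered by a control barrier function that is compatible with a control Lyapunov function and with the input bounds. Examples show that the simple-zero assumption cannot be dropped, and that a constraint built from a second-order cone can force polynomial divergence.
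\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

A control barrier function (CBF) filter keeps a constraint satisfied by overriding a reference input \cite{ames}. Choi, Tomlin, Sastry and Sreenath \cite{choi} observed that the override can drive the remaining states to infinity. For one constraint with a relative degree, they introduced CBF zero dynamics with a nonnegative input and gave minimum phase conditions that are sufficient for boundedness. They left open how far these conditions can be relaxed, how to verify them, and what happens under input bounds.

Later work examines particular controllers for linear systems. It covers the min-norm filter with one affine constraint \cite{mestres}, its planar regions of attraction \cite{kiss}, sufficient tests for several constraints of relative degree one \cite{mousavi}, and linear gains that satisfy the barrier inequalities globally \cite{linear}. When such a controller diverges, a designer needs to know whether a better one exists. We therefore study a property of the constraints alone: \emph{if the system can be kept safe from a state, can it also be safely stabilized from there?}

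Answers are known for special classes. Constraints on the input alone lead to the classical conditions for positive controls \cite{brammer,hs} and bounded controls \cite{sb,sontag}. For compact constraints on the whole state and input in discrete time, the largest invariant set is the closure of the null-controllable set \cite{darup}. Saberi, Han and Stoorvogel \cite{shs} identified the role of zeros for bounded constraint sets. That theory and its non-right-invertible extensions \cite{sss} seek stabilization from all admissible states or within the recoverable region. For cones, spectral conditions are available for strict convex processes \cite{afo,smirnov} and right invertible systems \cite{hc}. The discrete-time extensions \cite{kaba,eising} need an interior-point or domain condition.

A specification that mixes one-sided limits, two-sided limits and input bounds typically has an unbounded safe set and more constraints than inputs. Its viability kernel need not be polyhedral, and its safe trajectories may grow polynomially. To our knowledge, no test for the question above was known in this setting.

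\subsection{Contributions}

We treat stabilizable linear systems with finitely many half-space and compact convex constraints that hold strictly at the origin.

Theorem \ref{thm:gap} shows, with no further assumption, that a safe trajectory of subexponential growth can always be traded for a convergent one after an arbitrarily small change of the initial state. This does not follow from convexity: it fails for a chain of integrators with a constraint built from a second-order cone.

Theorem \ref{thm:main} gives the minimum phase condition. The condition assigns to each growth rate the constraints that cannot be given slack at that rate, and only the zeros of those constraints matter. If it fails, an open set of viable states diverges exponentially under \emph{every} safe controller. If it holds, together with a generic simple-zero assumption, every interior viable state is safely stabilizable.

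For bounded inputs no extra assumption is needed, and the condition becomes an eigenvector test (Corollary \ref{cor:bounded}). Corollary \ref{cor:cbf} converts safe stabilizability into a feasible safety filter. These results address the three questions of \cite{choi} for linear plants. They concern the existence of a good filter, and do not assert that the min-norm filter built from the original constraint is one.

\subsection{Organization \& Notations}

Section \ref{sec:background} sets up the problem, and Section \ref{sec:main} states the main results. Sections \ref{sec:special} and \ref{sec:examples} give special cases and examples. The theorems are proved in the Appendix.

\textbf{Notations.} Vector inequalities are componentwise, $\one$ is the vector of ones, and $\partial=d/dt$. For $H\subset[q]=\{1,\dots,q\}$, a subscript $H$ selects rows, and $H^c=[q]\setminus H$. The letter $M$ denotes constants that may change between occurrences.

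\section{Background}\label{sec:background}

\subsection{Viable and Recoverable States}

Consider
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx+Du\in\R^q,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $(A,B)$ stabilizable. A \emph{trajectory} is a solution $w=(x,u)$ on $[0,\infty)$ with $u$ locally bounded. It is \emph{safe} if $y(t)\in\Y$ almost everywhere. Throughout, $\Y$ is closed and convex, and for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:Y}
\{y\ge-\kappa\one\}\subset\Y\subset\{y\ge-\one\}.
\end{equation}

The basic case $\Y=\{y\ge-\one\}$ describes $q$ affine constraints $h_j=1+y_j\ge0$ on the state and input. A compact convex constraint $z\in\mathcal Z$ on a linear function $z$ of $(x,u)$ also fits. Scale it so that $[-\kappa,\kappa]^k\subset\mathcal Z\subset[-1,1]^k$, use the outputs $(z,-z)$, and take
\[
\Y=\operatorname{conv}\big(\{(z,-z):z\in\mathcal Z\}\cup\{-\kappa\one\}\big)+\R^{2k}_{\ge0}.
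\]
Several constraints are combined by taking products.

\begin{definition}
The \emph{viability kernel} $\V$ is the set of initial states of safe trajectories. The \emph{recoverable set} $\Rec$ is the set of initial states of safe trajectories along which $(x,u)$ decays exponentially. We say that \emph{safety implies stabilizability} if $\V\subset\overline\Rec$.
\end{definition}

Both sets are convex neighborhoods of the origin. Hence $\V\subset\overline\Rec$ is equivalent to $\intr\V=\intr\Rec$.

\subsection{Adjoint Trajectories and Zeros}

An \emph{adjoint trajectory} is a solution $(p,\nu)$ of
\begin{equation}\label{eq:adj}
\dot p=-A^\top p+C^\top\nu,\qquad B^\top p=D^\top\nu .
\end{equation}
Its \emph{pairing} with a trajectory is $p^\top x$, which satisfies
\begin{equation}\label{eq:pair}
\partial(p^\top x)=\nu^\top y .
\end{equation}
For $H\subset[q]$ let
\[
P_H(s)=\begin{bmatrix}A-sI&B\\ C_H&D_H\end{bmatrix}.
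\]
The \emph{zeros} of $P_H$ are the points at which its rank drops below its normal rank. They are counted with their multiplicity in the product of the invariant polynomials.

\section{Minimum Phase Conditions for Multiple Constraints}\label{sec:main}

\subsection{Safe Modes, Barriers and Tight Constraints}

\begin{definition}
A \emph{mode at} $\lambda\in\R$ is a real pair $(\xi,v)$ with $A\xi+Bv=\lambda\xi$. It is \emph{safe} if its output $C\xi+Dv$ is nonnegative. A \emph{barrier at} $\lambda$ is a real pair $(\pi,c)$ with
\[
\pi^\top(A-\lambda I)=c^\top C,\qquad \pi^\top B=c^\top D,\qquad c\ge0 .
\]
The \emph{tight set} $\I(\lambda)$ consists of the indices $j$ at which the output of every safe mode at $\lambda$ vanishes.
\end{definition}

We identify a mode with the trajectory $e^{\lambda t}(\xi,v)$, and a barrier with the adjoint trajectory $e^{-\lambda t}(\pi,c)$. A barrier defines a scalar internal state $\eta=\pi^\top x$ with $\dot\eta=\lambda\eta+c^\top y$. As in the CBF zero dynamics of \cite{choi}, the input to this state is bounded on one side. For $\lambda>0$, a large positive $\eta$ can therefore never be brought back.

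The outputs of modes at $\lambda$ form a subspace, and the vectors $c$ that solve the two barrier equations form its orthogonal complement. Tucker's theorem \cite{tucker} states that a subspace and its orthogonal complement contain nonnegative vectors with complementary supports. Thus:
\begin{enumerate}
\item[(T)] At each $\lambda$ there are a barrier with $c$ supported exactly on $\I(\lambda)$, and a safe mode with output supported exactly on $\I(\lambda)^c$.
\end{enumerate}

The set $\I(\lambda)$ is found by linear programming. It depends semialgebraically on $\lambda$, so it is piecewise constant with finitely many pieces. We write $\I(\sigma^\pm)$ for its one-sided limits.

\begin{definition}
A \emph{critical zero} is a complex number $s$ with $\re s>0$ that is a zero of $P_{\I(\re s)}$. A \emph{switching rate} is a number $\sigma>0$ with $\I(\sigma^-)\subsetneq\I(\sigma)\subsetneq\I(\sigma^+)$.
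\end{definition}

There are finitely many of each.

\subsection{Slow Divergence Is Never Forced}

Fix $\delta>0$ such that $\I$ is constant on $(0,\delta)$ and no critical zero has its real part in $(0,\delta)$.

\begin{theorem}\label{thm:gap}
If a safe trajectory satisfies
\[
\limsup_{t\to\infty}\ t^{-1}\log|x(t)|<\delta ,
\]
then $x(0)\in\overline\Rec$. In particular, $\theta x(0)\in\Rec$ for all $\theta\in[0,1)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

A bounded safe trajectory can be shrunk slowly to zero. For a polynomially growing one, the errors caused by shrinking are unbounded, and a different argument is needed. We separate $x(0)$ from $\Rec$ by an adjoint trajectory. Linear programs near $\lambda=0$ then give matching polynomial weights for $y$ and $\nu$. With these weights, a persistently positive pairing would make the volume swept by $x$ grow faster than every polynomial.

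\subsection{The Minimum Phase Condition}

\begin{definition}[Minimum phase constraints]\label{def:mp}
The constraints are \emph{minimum phase} if both of the following hold.
\begin{enumerate}
\item[(M1)] $\pi^\top\xi\le0$ for every safe mode $(\xi,v)$ at any $\lambda>0$ and every barrier $(\pi,c)$ at any $\mu>0$.
\item[(M2)] The real part of every critical zero is a switching rate.
\end{enumerate}
\end{definition}

\begin{condition}[Simple switching]\label{cond:simple}
For each switching rate $\sigma$, the pencil $P_{\I(\sigma)}$ has at most one zero with real part $\sigma$, counted with multiplicity.
\end{condition}

\begin{theorem}\label{thm:main}
(a) If the constraints are not minimum phase, there are $\mu>0$ and a nonempty open subset of $\V$ from which every safe trajectory satisfies $\inf_{t\ge0}e^{-\mu t}|x(t)|>0$.

(b) If the constraints are minimum phase and Condition \ref{cond:simple} holds, then $\V\subset\overline\Rec$.

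Hence, under Condition \ref{cond:simple}, safety implies stabilizability if and only if the constraints are minimum phase.
\end{theorem}

\begin{proof}
See Appendices \ref{app:nec} and \ref{app:suf}.
\end{proof}

\begin{remark}[The test is finite]\label{rem:test}
For a mode at $\lambda$ and a barrier at $\mu$,
\begin{equation}\label{eq:cross}
(\lambda-\mu)\,\pi^\top\xi=c^\top(C\xi+Dv).
\end{equation}
By (T), the part of (M1) with $\mu\ne\lambda$ says exactly that $\I$ is nondecreasing on $(0,\infty)$. If $\mu=\lambda$ is not a critical zero, then $\pi^\top\xi=0$ by Lemma \ref{lem:linear}(a),(d). So one checks the monotonicity of $\I$, the location of the critical zeros, and the sign of $\pi^\top\xi$ at each switching rate. Neither $\V$ nor $\Rec$ has to be computed, and $\Y$ does not enter.
\end{remark}

\begin{remark}[Condition \ref{cond:simple} is generic]\label{rem:generic}
A switching rate $\sigma$ is itself a zero of $P_{\I(\sigma)}$. Otherwise the kernel of $P_{\I(\sigma)}(\lambda)$ would be continuous at $\sigma$, and the safe mode in (T) would persist nearby, giving $\I(\sigma^+)\subset\I(\sigma)$. For generic $(A,B,C,D)$, nonsquare pencils $P_H$ have no zeros. The zeros of square ones are the eigenvalues of $A-BD_H^{-1}C_H$. These are generically simple, and no real one shares its real part with another.
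\end{remark}

\subsection{Consequence for Safety Filters}

The next result follows the classical construction of Lyapunov functions from invariant sets \cite{blanchini}. When safety implies stabilizability, it applies to every compact subset of $\intr\V$.

\begin{corollary}\label{cor:cbf}
Let $\mathcal X\subset\intr\Rec$ be compact. There are $\epsilon>0$ and a convex, positive definite, $C^1$ function $V$, homogeneous of degree two, such that $V\le1$ on $\mathcal X$ and the following holds. For every $x$ with $V(x)\le1$, some $u$ satisfies
\begin{equation}\label{eq:clf}
Cx+Du\in\Y,\qquad \nabla V(x)^\top(Ax+Bu)\le-2\epsilon V(x).
\end{equation}
\end{corollary}

\begin{proof}
Choose $\theta'<\theta<1$ and finitely many points of $\theta'\Rec$ whose convex hull contains $\mathcal X$. Let $\Omega_0$ be the set of initial states of solutions of $\dot x=(A+\epsilon I)x+Bu$ that satisfy $y\in\theta\Y$ and $|x|,|u|\le M$ throughout. This set is convex, compact and contains $0$. For small $\epsilon$ and large $M$ it contains the chosen points, as is seen by multiplying their decaying trajectories by $e^{\epsilon t}$.

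Take $F$ with $A+BF+\epsilon I$ Hurwitz, and an invariant ellipsoid $\mathcal E$ of this matrix with $(C+DF)\mathcal E\subset(1-\theta)\Y$. The set $\Omega=\Omega_0+\mathcal E$ has a unique supporting hyperplane at each boundary point, so its squared gauge $V$ is $C^1$. By superposition, from each point of $\Omega$ some solution with bounded input and $y\in\Y$ stays in $\Omega$. At a boundary point, a limit of the averages of this input over shrinking initial intervals satisfies \eqref{eq:clf}. Scaling gives \eqref{eq:clf} in the interior.
\end{proof}

Put $h=1-V$. The input in \eqref{eq:clf} also satisfies $\dot h\ge-\gamma h$ for every $\gamma>0$. Thus the program that combines this barrier inequality, the Lyapunov inequality and the original constraints is feasible on $\{h\ge0\}$. Any input that obeys the barrier inequality keeps the state in this compact set, whatever the reference controller is. By Theorem \ref{thm:main}(a), constraints that are not minimum phase admit no such filter for some compact $\mathcal X\subset\intr\V$.

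\section{Special Cases}\label{sec:special}

In the three cases below, Condition \ref{cond:simple} is not needed.

\begin{corollary}[Bounded inputs]\label{cor:bounded}
Suppose that $u$ is bounded on $\{(x,u):Cx+Du\in\Y\}$. Then safety implies stabilizability if and only if $A$ has
\begin{enumerate}
\item[(i)] no real eigenvector $\xi$ with a positive eigenvalue and $C\xi\ge0$, and
\item[(ii)] no complex eigenvector $\xi$ with an eigenvalue of positive real part and $C\xi=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Boundedness of $u$ means that $C\xi+Dv\ge0$ forces $v=0$. Under (i), every safe mode at $\lambda>0$ is zero. So (M1) holds, $\I\equiv[q]$ on $(0,\infty)$, and there is no switching rate. Under (ii), $P_{[q]}(s)$ has full column rank for $\re s>0$, so (M2) holds.

Conversely, an eigenvector violating (i) or (ii) gives a ray of viable states in the antistable subspace of $A$. A bounded input can bring only a bounded part of that subspace to zero.
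\end{proof}

In particular, if $A$ has no eigenvalue with positive real part and the inputs are bounded, then safety implies stabilizability under \emph{all} state constraints of the form \eqref{eq:Y}. This is a state-constrained counterpart of the null controllability theorem of \cite{sb,sontag}.

\begin{corollary}\label{cor:classical}
(a) If $P_{[q]}$ has full row normal rank, safety implies stabilizability if and only if no barrier at any $\lambda>0$ has $c\neq0$. For $q=1$, this means that there is no zero in $(0,\infty)$.

(b) If $y$ is bounded on $\{(x,u):Cx+Du\in\Y\}$, safety implies stabilizability if and only if $P_{[q]}$ has no zero with positive real part.
\end{corollary}

\begin{proof}
In (a), $\I(\lambda)=\emptyset$ for all but finitely many $\lambda$. So there is no switching rate, and $\I$ is nondecreasing exactly when it is always empty. In that case there is no critical zero, by stabilizability. In (b), $\I\equiv[q]$. In both cases apply Theorem \ref{thm:main} and Remark \ref{rem:test}.
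\end{proof}

Parts (a) and (b) have the form of the conditions in \cite{hc} and \cite{shs}, respectively. Part (a) shows that nonreal unstable zeros do not obstruct safe stabilization under a single half-space constraint. The Hurwitz requirement in \cite[Proposition 1]{choi} is thus not necessary for boundedness, in agreement with the simulations in \cite{mestres}.

\section{Examples}\label{sec:examples}

\subsection{Repairing a Constraint by Adding Another}

The divergent linear example of \cite{choi} is
\[
\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot x_3=3x_1+x_2+x_3 .
\]
After centering at the target equilibrium, its constraint is a lower bound on $y_1=x_1$. The zero at $1$ makes it fail Corollary \ref{cor:classical}(a).

Now add an upper bound on $x_3$, so that $y_2=-x_3$. Modes satisfy $(\lambda-1)\xi_3=(\lambda+3)\xi_1$. Hence $\I(\lambda)$ equals $\emptyset$, $\{1\}$ and $\{1,2\}$ for $0<\lambda<1$, $\lambda=1$ and $\lambda>1$, respectively. The only critical zero is the simple zero at the switching rate $1$. There the safe modes are generated by $\xi=(0,0,-1)$ and the barriers by $\pi=(-1,0,1)$, so $\pi^\top\xi<0$.

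The two constraints together are minimum phase, although the first still has an unstable real zero. A lower bound on $x_3$ instead makes $\I$ decreasing, and the test fails.

\subsection{Cart-Pole with a Bounded Force}

Without drag, the cart-pole of \cite{choi} linearizes to $\ddot s=\theta+u$, $\ddot\theta=2\theta+u$. Let $|u|\le\bar u$. The only unstable eigenvalue is $\sqrt2$, and its eigenvector has $\theta=2s$.

By Corollary \ref{cor:bounded}, safety implies stabilizability under $|\theta|\le\theta_{\max}$, although the cart position is unconstrained. It does not under $\theta\le\theta_{\max}$ alone. Adding a wall $s\ge-L$ restores the property, while adding a wall $s\le L$ does not.

\subsection{A Convex Constraint That Forces Polynomial Divergence}

Let $z^{(4)}=u$ with $|u|\le1$, and require $(z,\dot z,\ddot z)\in\mathcal K+[-1,1]^3$, where
\[
\mathcal K=\{(a,b,c):a\ge0,\ c\ge0,\ 3ac\ge2b^2\}.
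\]
This constraint is convex and holds strictly at the origin, but it is not of the form \eqref{eq:Y}. With $\tau=1+t$, the trajectory $z=\alpha\tau^3$ is safe for every $\alpha>0$.

For any safe trajectory put $g=\tau^{-2}\dot z-2\tau^{-3}z$. Then
\[
\dot g=6\tau^{-4}z-4\tau^{-3}\dot z+\tau^{-2}\ddot z .
\]
This linear form is nonnegative on $\mathcal K$, by the inequality of arithmetic and geometric means. The box contributes at least $-(6\tau^{-4}+4\tau^{-3}+\tau^{-2})$, so $g(t)\ge g(0)-5$. A bounded state would give $g\to0$, while $z=\alpha\tau^3$ has $g(0)=\alpha$. For $\alpha>5$, no safe trajectory starting near this one is bounded. Theorem \ref{thm:gap} and Corollary \ref{cor:bounded} therefore do not extend to all convex constraints.

\subsection{Condition \ref{cond:simple} Cannot Be Dropped}\label{sec:triple}

Let $z^{(3)}=u$, $y_1=-(\partial-1)^3z$, $y_2=z$ and $\Y=\{y\ge-\one\}$. The tight sets are those of the first example, and the only critical zero is the triple zero at $1$. Barriers at $1$ are multiples of $\pi^\top x=-(\partial-1)^2z$, which vanishes on the mode $e^t$. So (M1) and (M2) hold.

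However, $z=\alpha te^t$ is safe for $\alpha>0$. For any safe trajectory put $\zeta=e^{-t}z$ and $g=\dot\zeta-t\ddot\zeta$. Then $\dot g=te^{-t}y_1$, so $g(t)\ge g(0)-1$. A bounded state gives $g\to0$. Hence the initial state of $\alpha te^t$ lies outside $\overline\Rec$ when $\alpha>1$.

\section{Conclusion \& Future Work}

For linear systems with half-space and compact convex constraints, divergence that cannot be avoided is always exponential. A finite minimum phase test detects it, and the test is exact under bounded inputs and for generic data.

Two questions remain. Our test does not decide the systems that satisfy (M1) and (M2) but violate Condition \ref{cond:simple}. Section \ref{sec:triple} shows that modes with polynomial factors then matter. We also do not treat nonlinear plants, and the second-order cone example suggests that curvature of the constraint already brings new obstructions.

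\appendix

\subsection{Lemmas}\label{app:lemmas}

For a smooth signal $f$ on $[0,\infty)$, write $f\in\Sp_\lambda$ if $e^{-\lambda t}\partial^kf$ is integrable for all $k\ge0$. Then $e^{-\lambda t}\partial^kf\to0$. We say that $f$ has \emph{rate at most} $\sigma$ if $f\in\Sp_\lambda$ for all $\lambda>\sigma$.

To \emph{mollify} $f$ is to replace it by $\int\varrho(r)f(t+r)\,dr$, where $\varrho$ is a smooth probability density supported in a short interval $(0,r_0)$. This preserves \eqref{eq:sys}, \eqref{eq:adj} and safety.

To \emph{shift by} $\sigma$ is to replace $A$, $w$ and $(p,\nu)$ by $A-\sigma I$, $e^{-\sigma t}w$ and $e^{\sigma t}(p,\nu)$. The pairing is unchanged, and the rate $\sigma$ moves to $0$.

A trajectory is \emph{$H$-null} if $y_H=0$, and an adjoint trajectory is \emph{$H^c$-null} if $\nu_{H^c}=0$. Equations \eqref{eq:sys} and \eqref{eq:adj} read
\begin{align*}
P_H(\partial)w&=(0,\,y_H),\\
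P_H(-\partial)^\top(p,\,-\nu_H)&=\begin{bmatrix}C_{H^c}&D_{H^c}\end{bmatrix}^\top\nu_{H^c}.
\end{align*}
They have the same form, and \eqref{eq:pair} is symmetric. Lemmas \ref{lem:linear}, \ref{lem:neutral} and \ref{lem:class} therefore also hold, with the same proofs, after the following exchanges:
\begin{itemize}
\item $(x,y)$ with $(p,\nu)$, and safe modes with barriers;
\item the exponent $s$ with $-s$;
\item $\I(\lambda)$ with $\I(\lambda)^c$.
\end{itemize}
We call these the \emph{dual} statements.

Write the Smith form \cite{gantmacher} as $P_H=U\operatorname{diag}(d_1,\dots,d_r,0)W$, with $U$ and $W$ unimodular, and put $Q_H=W^{-1}\operatorname{diag}(0_r,I)W$. A smooth $w$ is \emph{free} (for $H$) if $w=Q_H(\partial)w$. Every $Q_H(\partial)w$ is a free, $H$-null trajectory. A free trajectory can be \emph{cut off}: for a smooth scalar $\chi$, the free trajectory $Q_H(\partial)(\chi w)$ equals $w$ on intervals where $\chi=1$ and vanishes on intervals where $\chi=0$.

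\begin{lemma}[Linear equations]\label{lem:linear}
Let $w$ be a smooth trajectory.

(a) If $w$ is $H$-null, then $w-Q_H(\partial)w$ is an exponential polynomial whose exponents are zeros of $P_H$. Its part with a given exponent is $H$-null. For a simple zero, this part ranges over a one-dimensional space of pure exponentials.

(b) If $y_H$ has rate at most $\sigma$, there is a trajectory $w^\flat$ of rate at most $\sigma$ with $y^\flat_H=y_H$. If $y_H\in\Sp_\sigma$ and the zeros of $P_H$ with real part $\sigma$ are simple, one can also arrange $e^{-\sigma t}\partial^kw^\flat\to0$ for all $k$.

(c) If $w$ has rate at most $0$ and all derivatives of $y_H$ are polynomially bounded, then $w-Q_H(\partial)w$ is polynomially bounded.

(d) An $H$-null trajectory and an $H^c$-null adjoint trajectory have constant pairing. It is zero if either one is free. It is also zero if they are exponential polynomials with single exponents $s$ and $-s'$, where $s\ne s'$.
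\end{lemma}

\begin{proof}
With $z=W(\partial)w$, the equations become $d_i(\partial)z_i=f_i$ for $i\le r$, where $f_i$ is a linear combination of derivatives of $y_H$. The other $z_i$ are unconstrained. This gives (a).

For (b), set the unconstrained $z_i$ to zero and expand $1/d_i$ in partial fractions. Invert $\partial-s$ by $\int_0^te^{s(t-\tau)}(\cdot)\,d\tau$ if $\re s\le\sigma$, and by $-\int_t^\infty e^{s(t-\tau)}(\cdot)\,d\tau$ otherwise. For the second assertion, use the latter formula also when $\re s=\sigma$.

In (c), these formulas with $\sigma=0$ give polynomially bounded solutions. Each $z_i$ with $i\le r$ differs from such a solution by an exponential polynomial of rate at most $0$.

In (d), the pairing is constant by \eqref{eq:pair}. A free trajectory can be cut off so as to vanish for large $t$. Finally, a polynomial times $e^{(s-s')t}$ is constant only if it is zero.
\end{proof}

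\begin{lemma}[Rational solutions]\label{lem:rational}
(a) Suppose that a linear program with data rational in $\epsilon$ is feasible and bounded for all small $\epsilon>0$. Then, for all small $\epsilon>0$, it has an optimal solution that is rational in $\epsilon$.

(b) If polynomials $(\pi(s),c(s))$ satisfy the two barrier equations at every $s$, then $\sum_jc_j(\partial)y_j=0$ along every smooth trajectory. If $d(s)$ is the output of a polynomial family of modes at $s$, then $\sum_jd_j(-\partial)\nu_j=0$ along every smooth adjoint trajectory.
\end{lemma}

\begin{proof}
Part (a) is classical \cite{jeroslow}. The optimum is attained on a minimal face, which is defined by one of finitely many systems of equations. Cramer's rule solves each of them rationally, and rational functions have constant sign for small $\epsilon>0$. Part (b) follows by substituting \eqref{eq:sys} and \eqref{eq:adj}.
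\end{proof}

We apply (a) to the barriers and safe modes in (T), on one side of a rate or near $\lambda=\infty$. Multiplying by the square of a common denominator gives polynomial families with the same signs, to which (b) applies.

\begin{lemma}[One-sided moment bounds]\label{lem:moment}
Let finitely many $f_j\in\Sp_0$ satisfy $f_j\ge-Me^{-\alpha t}$ with $\alpha>0$, and $\sum_jc_j(-\partial)f_j=0$ with real polynomials $c_j$. Write $c_j=s^{m_j}\tilde c_j$ with $\tilde c_j(0)\ne0$, and set $m_j=\infty$ if $c_j=0$.

(a) Let $k\ge1$. If $\tilde c_j(0)>0$ whenever $m_j<k$, then $\int_0^\infty t^{k-m_j}|f_j|<\infty$ for those $j$.

(b) If all $m_j$ are finite and all $\tilde c_j(0)>0$, then $\int_0^\infty e^{\epsilon t}|f_j|<\infty$ for all $j$ and some $\epsilon>0$.
\end{lemma}

\begin{proof}
In (b), fix $k>\max m_j$. Let $g(t)=\operatorname{sech}\beta t$. Since $|g^{(i)}|\le M\beta^ig$, for small $\beta>0$ we have $g_j:=\tilde c_j(\partial)g>0$ whenever $m_j<k$. Fix $0<\epsilon<\min(\alpha,\beta)$. Let $\varphi(t)=\max(t,0)^k$ in (a), and $\varphi(t)=e^{\epsilon t}$ in (b).

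For large $T$, we construct $\varphi_T$ that equals $\varphi$ on $(-\infty,T]$, vanishes for large $t$, and satisfies
\begin{equation}\label{eq:brake}
-1\le\varphi_T^{(i)}\le\varphi^{(i)},\qquad 0\le i\le k .
\end{equation}
Starting at time $T$, take $i=k-1,\dots,0$ in turn. Bring $\varphi_T^{(i)}$ monotonically to zero by a smooth step, so slowly that the derivatives of orders $i+1,\dots,k$ have modulus at most $1$. The derivatives of order below $i$ stay nonnegative meanwhile. The function $\varphi_T$ is $C^{k-1}$, and its $k$th derivative may jump. The upper bound in \eqref{eq:brake} follows by integrating $\varphi_T^{(k)}\le1\le\varphi^{(k)}$ from $T$.

Put $\psi_T=g*\varphi_T$, which is bounded together with all its derivatives. Integration by parts shows that
\[
\sum_j\int_0^\infty f_j\;c_j(\partial)\psi_T\,dt
\]
consists of boundary terms at $t=0$. These are bounded uniformly in $T$.

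For $m_j\ge k$, which occurs only in (a), $c_j(\partial)\psi_T$ is the convolution of $\varphi_T^{(k)}$ with a fixed integrable function. These terms are therefore uniformly bounded. For $m_j<k$, the function $c_j(\partial)\psi_T=g_j*\varphi_T^{(m_j)}$ lies between $-M$ and $Me^{\epsilon t}$. The integrand is then at least $-M|f_j|-Me^{(\epsilon-\alpha)t}$, which is integrable.

Fatou's lemma gives $\int f_j\,(g_j*\varphi^{(m_j)})<\infty$. Since $\varphi^{(m_j)}$ is nonnegative and nondecreasing, $g_j*\varphi^{(m_j)}$ dominates a positive multiple of it. Both claims follow.
\end{proof}

The next lemma is the core of the argument. Its last step is the determinant estimate familiar from least squares estimation \cite{laiwei}.

\begin{lemma}[Subexponential pairings]\label{lem:neutral}
Let $H,K\subset[q]$ be disjoint. Assume:
\begin{enumerate}
\item[(i)] $w$ is free for $H$ and has rate at most $0$, and $y_K$ is bounded below;
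\item[(ii)] $(p,\nu)$ is a smooth adjoint trajectory with $p\to0$, $\nu=0$ outside $H\cup K$, $\nu_K\in\Sp_0$, and $\nu_K\ge-Me^{-\alpha t}\one$ for some $\alpha>0$;
\item[(iii)] for all small $\epsilon>0$, every mode at $\epsilon$ whose output is zero on $H$ and nonnegative on $K$ has output zero on $K$.
\end{enumerate}
Then $\limsup_{t\to\infty}p^\top x\le0$.
\end{lemma}

\begin{proof}
Cut off $w$ so that it vanishes near $t=0$ and is unchanged for $t\ge1$.

\emph{Step 1: weights.} Consider the modes at $\epsilon$ whose outputs are zero on $H$ and at least $-1$ on $K$. By (iii), the outputs indexed by $K$ are bounded on this polyhedron. Maximize each of them using Lemma \ref{lem:rational}(a), and add the maximizers. This gives a rational family of modes with output $d(\epsilon)$, where $d_H=0$. For $j\in K$ we have $d_j\ge-|K|$, and the $j$th output is at most $d_j(\epsilon)+|K|$ on the polyhedron. Let $k_j\ge0$ be the order of the pole of $d_j$ at $0$.

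Since $x(0)=0$, the Laplace transform $\hat w(\epsilon)$ is a mode at $\epsilon$. By (i), a fixed positive multiple of $\epsilon\hat w(\epsilon)$ lies in the polyhedron. Taking $\epsilon=1/T$ and using the lower bound on $y_K$ gives
\begin{equation}\label{eq:yweight}
\int_0^T|y_j|\le MT^{k_j+1},\qquad T\ge1,\ j\in K .
\end{equation}

Clear the denominators of the family by a factor $s^ke(s)$, where $e(0)>0$ and $k>\max k_j$. Lemma \ref{lem:rational}(b) gives $\sum_{j\in K}c_j(-\partial)\nu_j=0$ with $c_j=s^ke\,d_j$. If $k_j\ge1$, the leading Laurent coefficient of $d_j$ is positive, because $d_j$ is bounded below. Lemma \ref{lem:moment}(a) and (ii) now give
\begin{equation}\label{eq:nuweight}
\int_0^\infty t^{k_j}|\nu_j|<\infty,\qquad j\in K .
\end{equation}

\emph{Step 2: polynomial growth.} Suppose that $\limsup p^\top x>0$. By (i) and (ii), $\nu(t)^\top y(t+r)$ has an integrable lower bound, uniformly in $r\in[0,1]$. By \eqref{eq:pair}, after mollifying $w$ narrowly enough we therefore have $p^\top x\ge\beta>0$ for all large $t$.

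The mollified trajectory still vanishes near $0$ and satisfies \eqref{eq:yweight}. All derivatives of $y_{H\cup K}$ are now polynomially bounded. Subtract $Q_{H\cup K}(\partial)w$. This changes neither $y_{H\cup K}$ nor, by Lemma \ref{lem:linear}(d), the pairing. By Lemma \ref{lem:linear}(c), we may thus assume that $x$ is polynomially bounded, with $x(0)=0$.

\emph{Step 3: volume.} For $s\ge t$, applying \eqref{eq:pair} to a time shift of $p$ gives
\[
p(s)^\top x(t)=\int_0^t\nu_K(s-t+r)^\top y_K(r)\,dr .
\]
Let $T_i=4^i$. We choose $t_i\in[2T_i,3T_i]$ recursively, so that $t_l<T_i$ for $l<i$. By \eqref{eq:yweight} and a geometric sum,
\begin{align*}
&\frac1{T_i}\int_{2T_i}^{3T_i}\sum_{l<i}|p(s)^\top x(t_l)|\,ds\\
&\qquad\le\frac1{T_i}\sum_{j\in K}\Big(\int_{T_i}^\infty|\nu_j|\Big)\sum_{l<i}\int_0^{t_l}|y_j|\\
&\qquad\le M\sum_{j\in K}T_i^{k_j}\int_{T_i}^\infty|\nu_j| .
\end{align*}
The last expression tends to zero by \eqref{eq:nuweight}. Choose $t_i$ where the integrand is at most its average.

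Put $\Sigma_i=I+\sum_{l\le i}x(t_l)x(t_l)^\top$. Since $p\to0$, we obtain $p(t_i)^\top\Sigma_{i-1}p(t_i)\to0$. The Cauchy--Schwarz inequality gives
\begin{align*}
\frac{\det\Sigma_i}{\det\Sigma_{i-1}}&=1+x(t_i)^\top\Sigma_{i-1}^{-1}x(t_i)\\
&\ge\frac{\beta^2}{p(t_i)^\top\Sigma_{i-1}p(t_i)}\longrightarrow\infty .
\end{align*}
But polynomial growth of $x$ gives $\det\Sigma_i\le M^i$, a contradiction.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Suppose that a safe trajectory starts outside $\overline\Rec$. Then it has a mollification $w$, and there is a smooth adjoint trajectory, such that
\begin{equation}\label{eq:sep}
\nu\ge0,\qquad \nu\in\Sp_0,\qquad p\to0,\qquad \inf_{t\ge0}p^\top x>0 .
\end{equation}
Moreover, for $\lambda>0$, integrability of $e^{-\lambda t}y_j$ implies $y_j\in\Sp_\lambda$, and integrability of $e^{\lambda t}\nu_j$ implies $\nu_j\in\Sp_{-\lambda}$.
\end{lemma}

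\begin{proof}
Choose a vector $a$ with $a^\top x\le1$ on $\Rec$ and $a^\top x(0)>1$. Mollify the trajectory narrowly enough to preserve the last inequality. Let $g$ be the gauge of $\Y$. Every exponentially decaying trajectory $w'$ with continuous input satisfies $a^\top x'(0)\le\sup_tg(y'(t))$.

By the Hahn--Banach and Riesz theorems, there is a finite vector measure $\nu$ on $[0,\infty)$ such that $a^\top x'(0)=-\int y'^\top d\nu$ for these trajectories, and
\[
-\int f^\top d\nu\le\sup_tg(f(t))
\]
for all continuous $f$ tending to zero. Since $g$ vanishes on nonnegative vectors, $\nu\ge0$. Multiplying by cutoff functions shows that $\int_{[0,T)}f^\top d\nu\ge-1$ for every $T$ and every continuous $f$ with values in $\Y$.

Take $F$ with $A+BF$ Hurwitz, and set
\[
p(t)=-\int_{[t,\infty)}e^{(A+BF)^\top(s-t)}(C+DF)^\top d\nu(s).
\]
Then $p\to0$. Testing with $u'=Fx'$ gives $p(0)=a$. Testing with $u'=Fx'+v$, where $x'(0)=0$ and $v$ has compact support, gives $D^\top d\nu=B^\top p\,dt$. Hence $dp=-A^\top p\,dt+C^\top d\nu$.

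For small $r>0$, these equations give, uniformly in $t$,
\begin{align*}
p(t+r)^\top x(t)={}&a^\top x(0)+O(r)\\
&+\int_{[0,t+r)}y(\max(s-r,0))^\top d\nu(s).
\end{align*}
The right side is at least $a^\top x(0)-1-O(r)$. Mollifying $(p,\nu)$ narrowly yields \eqref{eq:sep}.

Finally, $1+y_j$ and $\nu_j$ are mollifications of nonnegative measures. By Tonelli's theorem, their weighted integrability implies that of the measures, and hence that of all their derivatives.
\end{proof}

Call $\sigma>0$ \emph{good} if the following three properties hold.
\begin{itemize}
\item $\I(\sigma^-)\subset\I(\sigma)\subset\I(\sigma^+)$.
\item $\pi^\top\xi\le0$ for all barriers and safe modes at $\sigma$.
\item Either $P_{\I(\sigma)}$ has no zero with real part $\sigma$, or $\sigma$ is a switching rate and a simple zero at $\sigma$ is the only such zero.
\end{itemize}
Every $\sigma\in(0,\delta)$ is good, by Remark \ref{rem:test}. Under the hypotheses of Theorem \ref{thm:main}(b), every $\sigma>0$ is good.

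\begin{lemma}[Null trajectories at a good rate]\label{lem:class}
Let $\sigma$ be good, $H=\I(\sigma)$ and $K=\I(\sigma^+)\setminus H$. Let $w$ be an $H$-null trajectory of rate at most $\sigma$ with $\liminf e^{-\sigma t}y_j\ge0$ for $j\in K$. Then $w$ is the sum of a safe mode at $\sigma$, a free trajectory, and an $H$-null exponential polynomial whose exponents have real part below $\sigma$.
\end{lemma}

\begin{proof}
Shift by $\sigma$. By Lemma \ref{lem:linear}(a), only an exponent on the imaginary axis needs attention. If one is present, it is a simple zero at $0$, and $K\ne\emptyset$. Let $[w]\in\R$ denote the coefficient of the corresponding constant term of $w-Q_H(\partial)w$. It is linear in $w$.

We claim that no $H$-null $w'$ of rate at most $0$ has both $[w']=0$ and $\liminf y_j'>0$ for all $j\in K$. Otherwise, cut off its free part near $t=0$ and take the Laplace transform at a small $\epsilon>0$. The result is a mode at $\epsilon$ with output zero on $H$ and positive on $K$. This output is not orthogonal to the barrier in (T), which is supported on $H\cup K$, a contradiction.

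Let $\bar w$ be the safe mode at $0$ from (T). The claim gives $[\bar w]\ne0$, so $[w]=a[\bar w]$ for some $a$. Applying the claim to $w-a\bar w$ excludes $a<0$. Thus $a\bar w$ is the required safe mode.
\end{proof}

\begin{lemma}[Propagation of growth bounds]\label{lem:prop}
Take the pair from Lemma \ref{lem:sep}, and let $\sigma$ be good.

(a) If $y_{\I(\sigma^+)}$ has rate at most $\sigma$, then $y_{\I(\sigma)}\in\Sp_\sigma$, and $y_{\I(\sigma^-)}\in\Sp_\lambda$ for some $\lambda<\sigma$.

(b) If $\nu_{\I(\sigma^-)^c}$ has rate at most $-\sigma$, then $\nu_{\I(\sigma)^c}\in\Sp_{-\sigma}$, and $\nu_{\I(\sigma^+)^c}\in\Sp_{-\lambda}$ for some $\lambda>\sigma$.

In addition, $\nu_{\I(0^+)^c}\in\Sp_{-\lambda}$ always holds for some $\lambda>0$.
\end{lemma}

\begin{proof}
We prove (a). Put $H=\I(\sigma)$, $H^\pm=\I(\sigma^\pm)$, and shift by $\sigma$, so that $y\ge-e^{-\sigma t}\one$. By Lemma \ref{lem:linear}(b), we may replace $w$ by a trajectory of rate at most $0$ with the same $y_{H^+}$. Let $(\pi,c)$ be the barrier at $0$ supported on $H$, and suppose that $\int_0^\infty c^\top y=\infty$.

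For small $\epsilon>0$, maximize $c^\top(C\xi+Dv)$ subject to
\[
\epsilon\xi=A\xi+Bv+x(0),\qquad (C\xi+Dv)_{H^+}\ge-\sigma^{-1}\one .
\]
The Laplace transform $\hat w(\epsilon)$ is feasible, and its value tends to infinity as $\epsilon\downarrow0$. The program is bounded, because the barrier at $\epsilon$ in (T) is supported on $H^+\supset H$. Take a rational maximizer and put
\[
\bar w(t)=\operatorname{Res}_{s=0}\,e^{st}(\xi(s),v(s)).
\]
This is a polynomial trajectory. Each $\bar y_j$ with $j\in H^+$ is zero or has a positive leading coefficient, and $\bar y_H\ne0$.

Let $d$ be the degree of $\bar y_H$. Then $w'=\partial^{d+1}\bar w$ satisfies the hypotheses of Lemma \ref{lem:class}, and $\pi^\top x'=\partial^d(c^\top\bar y)>0$. By Lemmas \ref{lem:class} and \ref{lem:linear}(d), $\pi^\top x'=\pi^\top\xi$ for a safe mode at $0$. This is impossible at a good rate. Hence $y_H$ is integrable, and $y_H\in\Sp_0$ by Lemma \ref{lem:sep}.

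Next, apply Lemma \ref{lem:rational} to the barriers at $-\epsilon$ supported on $H^-$. It gives $\sum_{j\in H^-}c_j(-\partial)y_j=0$, with polynomials $c_j$ that are positive at all small $\epsilon>0$. Lemma \ref{lem:moment}(b) shows that $e^{\epsilon t}y_{H^-}$ is integrable for some $\epsilon>0$. With Lemma \ref{lem:sep}, this proves (a).

Part (b) is the dual statement. The final assertion needs only the dual of the preceding paragraph, together with $\nu\in\Sp_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Suppose that $|x(t)|\le Me^{\lambda_0t}$ with $0<\lambda_0<\delta$, and that $x(0)\notin\overline\Rec$. Take the pair from Lemma \ref{lem:sep}, and put $H_0=\I(0^+)$.

For $\lambda\in(\lambda_0,\delta)$, integrate \eqref{eq:pair} with the barrier at $\lambda$ from (T). Since $e^{-\lambda t}x$ is bounded and $y\ge-\one$, we obtain $y_{H_0}\in\Sp_\lambda$. By Lemma \ref{lem:prop}(a), the infimum of the $\lambda>0$ with $y_{H_0}\in\Sp_\lambda$ cannot lie in $(0,\delta)$. So $y_{H_0}$ has rate at most $0$. Likewise, Lemma \ref{lem:prop}(b) and the final assertion of that lemma show that $\nu_{H_0^c}$ has rate at most $-\delta$.

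By Lemma \ref{lem:linear}(b), choose $w_0$ of rate at most $0$ whose output agrees with $y$ on $H_0$. The difference $w-w_0$ is $H_0$-null. Move its exponential terms with real part at most $0$ into $w_0$. The remaining exponents have real part at least $\delta$.

Dually, choose $(p_0,\nu_0)$ of rate at most $-\delta$ with $\nu_0=\nu$ on $H_0^c$, such that the difference has no exponent $-s$ with $\re s\ge\delta$. By Lemma \ref{lem:linear}(d), $(p-p_0)^\top(x-x_0)=0$. Also $p_0^\top x\to0$. Hence
\[
p^\top x=(p-p_0)^\top x_0+o(1).
\]

The zeros of $P_\emptyset$ have negative real part, by stabilizability. So $w_0$ is the sum of a trajectory that is free for $\emptyset$ and an exponentially decaying one. Apply Lemma \ref{lem:neutral} to the free part and $(p-p_0,\nu-\nu_0)$, with $H=\emptyset$ and $K=H_0$. Hypothesis (iii) follows from the barriers in (T). Since $p-p_0\to0$, the decaying part does not contribute, and
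\begin{equation}\label{eq:bottom}
\limsup_{t\to\infty}\,(p-p_0)^\top x_0\le0 .
\end{equation}
This contradicts \eqref{eq:sep}. The last statement of the theorem holds because $\Rec$ is a convex neighborhood of the origin. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{app:nec}

It suffices to find a trajectory and an adjoint trajectory such that, for some $\mu>0$,
\begin{equation}\label{eq:cert}
\begin{gathered}
y\ge0,\qquad \nu\ge0,\qquad p(0)^\top x(0)>0,\\
|p|+|\nu|\le Me^{-\mu t}.
\end{gathered}
\end{equation}
Indeed, every positive multiple of $x(0)$ then lies in $\V$, and hence in $\intr\V$. By \eqref{eq:Y} and \eqref{eq:pair}, any safe trajectory $w'$ satisfies
\[
p(t)^\top x'(t)\ge p(0)^\top x'(0)-\int_0^\infty\one^\top\nu .
\]
The right side is positive when $x'(0)$ is near a large multiple of $x(0)$. This gives the exponential lower bound.

If (M1) fails, the offending mode and barrier satisfy \eqref{eq:cert}.

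Suppose that (M1) holds and (M2) fails at a critical zero $s$. Put $\sigma=\re s$ and $H=\I(\sigma)$. As $\I$ is nondecreasing and $\sigma$ is not a switching rate, there are $0<\mu<\lambda$ with $\I(\mu)=\I(\lambda)=H$ and $\sigma\in\{\mu,\lambda\}$.

The Kronecker form of $P_H$ \cite{gantmacher} contains a Jordan block $\mathsf J$ with eigenvalue $s$. Solutions of $\dot z=\mathsf Jz$ and $\dot\zeta=-\mathsf J^\top\zeta$ give complex $H$-null trajectories and $H^c$-null adjoint trajectories with pairing $\zeta^\top z$. If $\sigma=\lambda$, let $z(0)$ be an eigenvector of $\mathsf J$. If $\sigma=\mu$, let $\zeta(0)$ be an eigenvector of $\mathsf J^\top$. Choose the other initial value so that $\zeta^\top z\ne0$. Taking real or imaginary parts gives a real $H$-null $w_1=O(e^{\lambda t})$ and a real $H^c$-null $(p_1,\nu_1)=O(e^{-\mu t})$ with nonzero pairing.

Take the safe mode $(\xi,v)$ at $\lambda$ and the barrier $(\pi,c)$ at $\mu$ from (T). By \eqref{eq:cross}, $\pi^\top\xi=0$. For small $|a|$ and $|b|$, the signals
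\[
w=e^{\lambda t}(\xi,v)+aw_1,\qquad (p,\nu)=e^{-\mu t}(\pi,c)+b(p_1,\nu_1)
\]
have $y\ge0$ and $\nu\ge0$. Their pairing at $t=0$ has the form $\alpha_1a+\alpha_2b+\alpha_3ab$ with $\alpha_3\ne0$. It is therefore positive for some small $a,b$, which gives \eqref{eq:cert}. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{app:suf}

Suppose that $\V\not\subset\overline\Rec$, and take the pair from Lemma \ref{lem:sep}. Let $\sigma_1<\dots<\sigma_N$ be the positive rates at which $\I$ is not locally constant. Put $\sigma_0=0$ and $\sigma_{N+1}=\infty$, and let $H_i$ be the value of $\I$ on $(\sigma_i,\sigma_{i+1})$. Then $H_0\subset\dots\subset H_N$. By (M2), $P_{H_i}$ has no zero with real part in $(\sigma_i,\sigma_{i+1})$.

\emph{Step 1: growth bounds.} We show that
\begin{equation}\label{eq:rates}
y_{\I(\lambda)}\in\Sp_\lambda,\qquad \nu_{\I(\lambda)^c}\in\Sp_{-\lambda}\qquad(\lambda>0),
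\end{equation}
and that $\nu_{H_N^c}=0$.

Lemma \ref{lem:rational} near $\lambda=\infty$ gives $\sum_{j\in H_N}c_j(\partial)y_j=0$, where the $c_j$ have positive leading coefficients. For large $\lambda$, we have $c_j(\lambda)>0$ and all derivatives of $c_j$ at $\lambda$ are nonnegative. Let $k>\max\deg c_j$ and $\psi_T=e^{-\lambda t}\max(1-t/T,0)^k$, with $T\ge1$. Then
\[
c_j(\lambda)\psi_T\le c_j(-\partial)\psi_T\le Me^{-\lambda t}.
\]
Integrate the relation against $\psi_T$. The boundary terms are bounded uniformly in $T$, and $y\ge-\one$. Letting $T\to\infty$ gives $y_{H_N}\in\Sp_\lambda$.

So the first statement in \eqref{eq:rates} holds for large $\lambda$. By Lemma \ref{lem:prop}(a), the $\lambda>0$ at which it fails can have no positive supremum, so there are none. The second statement follows in the same way from Lemma \ref{lem:prop}(b), ascending from $\lambda=0$.

Finally, the safe modes near $\lambda=\infty$ give $\sum_{j\notin H_N}d_j(-\partial)\nu_j=0$, with positive leading coefficients. Integrate against $\psi=t^ke^{\lambda t}$, with $k$ and $\lambda$ large. By \eqref{eq:rates} there are no boundary terms. Since $d_j(\partial)\psi>0$ for $t>0$ and $\nu\ge0$, we obtain $\nu_{H_N^c}=0$.

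\emph{Step 2: separating the rates.} By \eqref{eq:rates}, $y_{H_i}$ has rate at most $\sigma_i$, and $\nu_{H_i^c}$ has rate at most $-\sigma_{i+1}$ for $i<N$.

Put $w_{N+1}=w$. For $i=N,\dots,0$, choose $w_i$ of rate at most $\sigma_i$ whose output agrees with $y$ on $H_i$. As in Appendix \ref{app:gap}, arrange that the $H_i$-null trajectory $w_{i+1}-w_i$ has only exponents with real part at least $\sigma_{i+1}$.

Put $(p_N,\nu_N)=0$. For $i<N$, choose $(p_i,\nu_i)$ of rate at most $-\sigma_{i+1}$ with $\nu_i=\nu$ on $H_i^c$. Arrange that $(p-p_i,\nu-\nu_i)$ has no exponent $-s$ with $\re s\ge\sigma_{i+1}$.

Lemma \ref{lem:linear}(d) gives $(p-p_i)^\top(x_{i+1}-x_i)=0$ for $0\le i\le N$. Also $p_i^\top x_l\to0$ for $l\le i$. Telescoping yields
\begin{align}
p^\top x={}&(p-p_0)^\top x_0\nonumber\\
&+\sum_{i=1}^N(p_{i-1}-p_i)^\top(x_i-x_{i-1})+o(1).\label{eq:split}
\end{align}
The first term satisfies \eqref{eq:bottom}, by the same application of Lemma \ref{lem:neutral}.

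\emph{Step 3: a single rate.} Fix $i\ge1$. Put $H=\I(\sigma_i)$, $J=H\setminus H_{i-1}$ and $K=H_i\setminus H$, and shift by $\sigma_i$. The signals $\tilde w=w_i-w_{i-1}$ and $(\tilde p,\tilde\nu)=(p_{i-1}-p_i,\nu_{i-1}-\nu_i)$ have rate at most $0$. By construction and \eqref{eq:rates}, for some $\alpha>0$,
\begin{gather*}
\tilde y_{H_{i-1}}=0,\quad \tilde y_H\in\Sp_0,\quad \tilde y_{J\cup K}\ge-Me^{-\alpha t}\one,\\
\tilde\nu_{H_i^c}=0,\quad \tilde\nu_{H^c}\in\Sp_0,\quad \tilde\nu_{J\cup K}\ge-Me^{-\alpha t}\one .
\end{gather*}

Lemma \ref{lem:linear}(b) gives $w^\flat\to0$ with $y^\flat_H=\tilde y_H$. Lemma \ref{lem:class} applies to $\tilde w-w^\flat$, and we absorb its decaying part into $w^\flat$. Doing the same for the adjoint trajectory gives
\[
\tilde x=x^\flat+\xi+x^{\rm f},\qquad \tilde p=p^\flat+\pi+p^{\rm f}.
\]
Here $x^\flat,p^\flat\to0$ and $\nu^\flat_{H^c}=\tilde\nu_{H^c}$. The constants $\xi$ and $\pi$ come from a safe mode and a barrier at $0$. The terms $x^{\rm f}$ and $p^{\rm f}$ are free and have rate at most $0$, and $y^{\rm f}_K$ and $\nu^{\rm f}_J$ are bounded below. By Lemma \ref{lem:linear}(d),
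\[
\tilde p^\top\tilde x=\pi^\top\xi+(p^\flat)^\top x^{\rm f}+(p^{\rm f})^\top x^\flat+o(1).
\]

The first term is nonpositive by (M1).

For the second term, $\nu^\flat$ vanishes outside $H\cup K$ and equals $\tilde\nu$ on $K$. The barriers just above $\sigma_i$ are supported on $H\cup K$, which gives hypothesis (iii) of Lemma \ref{lem:neutral}. So this term has nonpositive upper limit.

For the third term, $y^\flat$ vanishes outside $H^c\cup J$ and equals $\tilde y$ on $J$. The safe modes just below $\sigma_i$ have outputs supported on $H^c\cup J$. The dual of Lemma \ref{lem:neutral} therefore gives the same conclusion.

Every term of \eqref{eq:split} thus has nonpositive upper limit, which contradicts \eqref{eq:sep}. \qed

\end{document}
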